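# Global convergence of ADMM for robust principal component analysis with an upper bound on the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex algorithms for robust principal component analysis (RPCA) find a global solution, but the ranks of their iterates are not controlled. Algorithms that keep only $p$ singular values per iteration are cheaper, but they work on a nonconvex problem that can have spurious local minimizers. We prove that the alternating direction method of multipliers (ADMM) with this truncation still converges to a global minimizer from every starting point, provided its penalty is below an explicit threshold. The threshold is sharp. The only assumption is a spectral gap in a dual solution, which for almost all data means exactly that $p$ bounds the rank of the convex solutions. No incoherence, restricted isometry, or warm start is needed. We also give two variants that do not require the threshold to be known, and we prove the same results for semidefinite programs.

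## 1. Introduction

RPCA separates an observed matrix $D\in\mathbb R^{m\times n}$ into a low-rank matrix $L$ and a sparse matrix $S$. Its standard convex model [2] is
$$\min_{L,S}\ \mu\|L\|_*+\|S\|_1,\quad\text{subject to } L+S=D. \tag{1}$$
Splitting algorithms for (1) threshold the singular values of an $m\times n$ matrix in every iteration. Even if the solution has a small rank, many singular values may survive in the intermediate iterates.

Sha, Shi, and Yan [20] avoid this cost by supplying an upper bound $p$ on the rank. Their model is
$$\min_{L,S}\ \tfrac12\|\mathcal A(L)+S-D\|_F^2+\mu\|L\|_*+\lambda\|S\|_1,\quad\text{subject to }\operatorname{rank}(L)\le p, \tag{2}$$
and its proximal step needs only the $p$ leading singular triplets. They show that the limit points of a forward-backward iteration are stationary. Their experiments suggest that any $p$ at or above the true rank works. They also propose an ADMM for (1) with the same rank constraint, without a convergence analysis. This raises the question that we answer here: is an upper bound on the rank enough to reach the global solution?

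We treat both models as cases of
$$\min_{L,S}\ F(L,S):=\mu\|L\|_*+h(S),\quad\text{subject to }\mathcal A(L)+S=D,\ \ \operatorname{rank}(L)\le p. \tag{3}$$
Here $\mu>0$, $\mathcal A$ is a linear map into a Euclidean space, and $h$ is closed, proper, and convex. Taking $h=\|\cdot\|_1$ and $\mathcal A=\mathcal I$ gives (1) with a rank bound. Taking the Huber function gives (2) with its sparse variable eliminated. Taking the indicator of $\{0\}$ gives matrix completion and matrix sensing. We call (3) without the rank constraint the *relaxation*.

Earlier guarantees are mainly of three types.

The first type restricts the data. Truncated proximal gradient converges globally under a restricted isometry property [15], and factorized models have no spurious local minimizers under related conditions [16, 18]. For RPCA, the results in [10, 17] assume incoherence and a corruption fraction that decreases with the rank, while [11] describes the factorized model near the true solution. Without such assumptions, spurious second-order critical points can persist for $p$ far above the solution rank [18, 22].

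The second type restricts the starting point, and it is the closest to our work. Under a complementarity condition like ours, Garber and Kaplan [8, 9] show that truncation does not change the iterates of extragradient methods in a neighborhood of a primal-dual solution. Their theorems require initialization in that neighborhood. The primal-dual solver in [21] also truncates, but it guarantees convergence by increasing $p$, if necessary to the full dimension.

The third type changes the algorithm. Conditional gradient, bundle, and dual methods converge globally with a few singular vectors or eigenvectors per step [1, 4, 6, 23]. They accumulate low-rank matrices, sketch them, or reconstruct the primal solution from a dual one.

We analyze the truncated ADMM itself. The contributions are as follows.

- **Global convergence.** Let $(L^\star,S^\star)$ solve the relaxation with multiplier $Z^\star$. If the penalty satisfies
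$$0<\alpha<\frac{\mu-\sigma_{p+1}(\mathcal A^*(Z^\star))}{\|L^\star\|_2},$$
then the iterates converge to a global minimizer from every starting point (Theorem 2.3). For almost every $D$, the numerator is positive as soon as $p$ bounds the rank of the convex solutions (Proposition 3.1).
- **A sharp threshold.** We determine the best possible bound on $\alpha$ in terms of the spectra of $L^\star$ and $\mathcal A^*(Z^\star)$. Above it, the iteration can stall at a spurious strict local minimizer, including for the ADMM of [20] (Theorem 3.3 and Example 3.4).
- **No tuning.** An adaptive penalty converges with one spare unit of rank (Theorem 2.4). For smooth $h$, including model (2), the penalty $3/(k+1)$ needs no spare rank and gives an $O(1/k^2)$ rate (Theorem 2.5).
- **Semidefinite programs.** The convergence theorems also hold when the projection onto the semidefinite cone is truncated to rank $p$ (Theorem 4.1).

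The usual theory of nonconvex ADMM takes a large penalty and obtains stationarity [14]. Here a small penalty gives global optimality. The reason is that the truncated proximal operator then satisfies the monotonicity inequality of a convex one whenever one of the two points compared is the solution.

### 1.1. Notation

We write $\|\cdot\|_2$, $\|\cdot\|_*$, and $\|\cdot\|$ for the spectral, nuclear, and Euclidean (Frobenius) norms, and $x_+=\max(x,0)$. Let $q=\min(m,n)$ and $1\le p<q$. Singular values are in nonincreasing order, and $\sigma_i=0$ for $i>q$. Recall that $G\in\mu\partial\|L\|_*$ if and only if $\|G\|_2\le\mu$ and $\langle G,L\rangle=\mu\|L\|_*$.

After rescaling, we assume $\|\mathcal A\|\le1$. We set $\mathcal B=(\mathcal I-\mathcal A^*\mathcal A)^{1/2}$, so that $\|L\|^2=\|\mathcal A(L)\|^2+\|\mathcal B(L)\|^2$.

### 1.2. Organization

Section 2 contains the algorithms and their analysis. Section 3 verifies the assumption for generic and random data and proves sharpness. Section 4 gives extensions and limitations.

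## 2. Algorithms and their convergence

We assume throughout that the relaxation has a KKT triple $w^\star=(L^\star,S^\star,Z^\star)$, that is,
$$\mathcal A(L^\star)+S^\star=D,\qquad Z^\star\in\partial h(S^\star),\qquad G^\star:=\mathcal A^*(Z^\star)\in\mu\partial\|L^\star\|_*.$$
Define
$$e(L)=\mu\|L\|_*-\langle G^\star,L\rangle,\qquad b(S)=h(S)-h(S^\star)-\langle Z^\star,S-S^\star\rangle.$$
Both functions are nonnegative, closed, and convex. With $F^\star=F(L^\star,S^\star)$, we have
$$F(L,S)-F^\star=e(L)+b(S)-\langle Z^\star,D-\mathcal A(L)-S\rangle. \tag{4}$$
Thus a pair with $\mathcal A(L)+S=D$ solves the relaxation if and only if $e(L)=b(S)=0$. In that case $(L,S,Z^\star)$ is also a KKT triple.

Our main assumption is the *gap condition*
$$\delta:=\mu-\sigma_{p+1}(G^\star)>0. \tag{G}$$
By von Neumann's trace inequality, $e(L)\ge\delta\sum_{i>p}\sigma_i(L)$. Estimates of this kind are standard in work on complementarity, such as [6]. Under (G), every solution of the relaxation therefore has rank at most $p$, and these solutions are exactly the global minimizers of (3).

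Let $r=\operatorname{rank}(L^\star)$. The threshold for the penalty is
$$\alpha^\star=\min_{1\le j\le r}\frac{\Delta_{p+j}}{\sigma_1(L^\star)+\dots+\sigma_j(L^\star)},\qquad \Delta_\ell=\sum_{i=1}^{\ell}\big(\mu-\sigma_i(G^\star)\big), \tag{5}$$
with $\alpha^\star=\infty$ if $L^\star=0$. It is nondecreasing in $p$. Since $\Delta_{p+j}\ge j\delta$, we have $\alpha^\star\ge\delta/\|L^\star\|_2$.

For a singular value decomposition (SVD) $M=\sum_{i=1}^q\sigma_iu_iv_i^\top$, let
$$\operatorname{prox}_{\tau}(M)=\sum_{i=1}^p(\sigma_i-\tau)_+\,u_iv_i^\top. \tag{6}$$
Ties may be broken arbitrarily. This matrix minimizes $\frac12\|L-M\|^2+\tau\|L\|_*$ over $\operatorname{rank}(L)\le p$ [20, Theorem 2.2]. The map (6) is discontinuous, but it has the following property.

**Theorem 2.1.** *Let $M$ be any matrix and $\alpha>0$. Put $L=\operatorname{prox}_{\mu/\alpha}(M)$, $G=\alpha(M-L)$, and $\theta=\sigma_p(L)$.*

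*(a) $G=G_0+\alpha\theta W$ with $G_0\in\mu\partial\|L\|_*$ and $\|W\|_2\le1$.*

*(b) $e(L)\ge\Delta_p\theta$ and $\langle G-G^\star,L-L^\star\rangle\ge e(L)-\alpha\theta\|L^\star\|_*$.*

*(c) If (G) holds, then*
$$\langle G-G^\star,L-L^\star\rangle\ge\Big(1-\frac{\alpha}{\alpha^\star}\Big)e(L).$$

*Proof.* Use the SVD in (6), and let $U=[u_1,\dots,u_p]$ and $V=[v_1,\dots,v_p]$. Set
$$G_0=\sum_{i=1}^q\min(\alpha\sigma_i,\mu)u_iv_i^\top,\qquad \theta W=\sum_{i>p}(\sigma_i-\mu/\alpha)_+u_iv_i^\top,$$
with $W=0$ if $\theta=0$. Then $G=G_0+\alpha\theta W$, $U^\top W=0$, and $WV=0$. Since $\theta=(\sigma_p-\mu/\alpha)_+$, we have $\|W\|_2\le1$. Also $\|G_0\|_2\le\mu$ and $\langle G,L\rangle=\langle G_0,L\rangle=\mu\|L\|_*$. This proves (a) and gives
$$\langle G-G^\star,L-L^\star\rangle=e(L)+\mu\|L^\star\|_*-\langle G,L^\star\rangle\ge e(L)-\alpha\theta\langle W,L^\star\rangle. \tag{7}$$
Each number $\mu-u_i^\top G^\star v_i$ is nonnegative, so
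$$e(L)=\sum_{i=1}^p\sigma_i(L)(\mu-u_i^\top G^\star v_i)\ge\theta\big(p\mu-\langle G^\star,UV^\top\rangle\big). \tag{8}$$
Statement (b) follows from $\langle G^\star,UV^\top\rangle\le\sum_{i\le p}\sigma_i(G^\star)$ and $\langle W,L^\star\rangle\le\|L^\star\|_*$.

For (c), the case $L^\star=0$ is immediate from (7). Otherwise, by (7) and (8), it suffices to show
$$\langle G^\star,UV^\top\rangle+\alpha^\star\langle W,L^\star\rangle\le p\mu. \tag{9}$$
Because $G^\star\in\mu\partial\|L^\star\|_*$, there is a simultaneous SVD
$$G^\star=\sum_{i=1}^q g_ia_ib_i^\top,\qquad L^\star=\sum_{i=1}^r x_ia_ib_i^\top, \tag{10}$$
where $(g_i)$ and $(x_i)$ are nonincreasing and $g_1=\dots=g_r=\mu$. Let
$$c_i=\tfrac12\big(\|U^\top a_i\|^2+\|V^\top b_i\|^2\big).$$
Then $0\le c_i\le1$ and $\sum_ic_i\le p$. Moreover,
$$a_i^\top UV^\top b_i\le c_i,\qquad a_i^\top Wb_i\le\|(I-UU^\top)a_i\|\,\|(I-VV^\top)b_i\|\le1-c_i.$$
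The left side of (9) is therefore at most
$$\sum_{i\le q}g_ic_i+\alpha^\star\sum_{i\le r}x_i(1-c_i).$$
This is affine in $c$. Its maximum over the above constraints is attained at the indicator vector of a set $J$ with $|J|\le p$.

Let $J'=\{1,\dots,r\}\setminus J$ and $j=|J'|$. If $j=0$, the maximum is at most $p\mu$. If $j\ge1$, then
$$\sum_{i\in J}g_i=\sum_{i\in J\cup J'}g_i-j\mu\le\sum_{i=1}^{p+j}\sigma_i(G^\star)-j\mu=p\mu-\Delta_{p+j}.$$
By (5), $\alpha^\star\sum_{i\in J'}x_i\le\alpha^\star(x_1+\dots+x_j)\le\Delta_{p+j}$. Adding the two bounds proves (9). ∎

The proof has a simple interpretation. To discard $j$ directions of $L^\star$, the truncation must keep $p$ other directions that are at least as large. The dual gap charges for the kept directions, and when $\alpha\le\alpha^\star$ this charge covers the loss.

### 2.1. ADMM with a fixed penalty

**Algorithm 1.** Choose any $w^0=(L^0,S^0,Z^0)$ and penalties $\alpha_k>0$. For $k=0,1,\dots$, compute
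$$\begin{aligned}
M^k&=L^k+\mathcal A^*\big(D-\mathcal A(L^k)-S^k+Z^k/\alpha_k\big),\\
L^{k+1}&=\operatorname{prox}_{\mu/\alpha_k}(M^k),\\
S^{k+1}&=\arg\min_S\ h(S)+\tfrac{\alpha_k}{2}\|D-\mathcal A(L^{k+1})-S+Z^k/\alpha_k\|^2,\\
Z^{k+1}&=Z^k+\alpha_kR^{k+1},\qquad R^{k+1}:=D-\mathcal A(L^{k+1})-S^{k+1}.
\end{aligned}$$

For $\mathcal A=\mathcal I$, $h=\|\cdot\|_1$, and a constant penalty, this is exactly the ADMM of [20, Section 4.3]. For general $\mathcal A$, it is the usual linearized version.

For $w=(L,S,Z)$, define the seminorm
$$\|w\|_\alpha^2=\alpha^2\big(\|\mathcal B(L)\|^2+\|S\|^2\big)+\|Z\|^2.$$
Let $G^{k+1}=\alpha_k(M^k-L^{k+1})$ and
$$\Gamma_k=\langle G^k-G^\star,L^k-L^\star\rangle,\qquad \Lambda_k=\langle Z^k-Z^\star,S^k-S^\star\rangle.$$
The $S$-update gives $Z^k\in\partial h(S^k)$ for $k\ge1$. Hence $\Lambda_k\ge b(S^k)\ge0$.

The next lemma is the classical energy estimate for ADMM (compare [13]). We keep the term $\Gamma_{k+1}$, whose sign is no longer automatic.

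**Lemma 2.2.** *For every KKT triple $w^\star$ and every $k\ge1$,*
$$\|w^{k+1}-w^\star\|_{\alpha_k}^2+\|w^{k+1}-w^k\|_{\alpha_k}^2+2\alpha_k(\Gamma_{k+1}+\Lambda_{k+1})\le\|w^k-w^\star\|_{\alpha_k}^2. \tag{11}$$

*Proof.* Write $\alpha=\alpha_k$ and $(l^k,s^k,z^k)=w^k-w^\star$. The updates give
$$G^{k+1}=\alpha\mathcal B^2(L^k-L^{k+1})+\mathcal A^*\big(Z^{k+1}+\alpha(S^{k+1}-S^k)\big) \tag{12}$$
and $\mathcal A(l^{k+1})=-s^{k+1}-(z^{k+1}-z^k)/\alpha$. Subtract $G^\star$ from (12) and take the inner product with $\alpha l^{k+1}$. We obtain
$$\begin{aligned}
\alpha\Gamma_{k+1}={}&\alpha^2\langle\mathcal B(l^k-l^{k+1}),\mathcal B(l^{k+1})\rangle+\alpha^2\langle s^k-s^{k+1},s^{k+1}\rangle+\langle z^k-z^{k+1},z^{k+1}\rangle\\
&-\alpha\Lambda_{k+1}-\alpha\langle S^{k+1}-S^k,Z^{k+1}-Z^k\rangle.
\end{aligned}$$
The last inner product is nonnegative because $\partial h$ is monotone. Now apply $2\langle x-y,y\rangle=\|x\|^2-\|y\|^2-\|x-y\|^2$ to the first three terms. ∎

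**Theorem 2.3.** *Assume (G), and run Algorithm 1 from any starting point with $\alpha_k\equiv\alpha<\alpha^\star$. Let $\gamma=1-\alpha/\alpha^\star$ and $E_k=\|w^k-w^\star\|_\alpha^2$.*

1. *The sequence $\{E_k\}_{k\ge1}$ is nonincreasing.*
2. *The whole sequence $(L^k,S^k)$ converges to a global minimizer of (3), which also solves the relaxation.*
3. *The average $(\bar L,\bar S)$ of the iterates $2,\dots,K+1$ satisfies*
$$\|D-\mathcal A(\bar L)-\bar S\|\le\frac{2\sqrt{E_1}}{\alpha K},\qquad |F(\bar L,\bar S)-F^\star|\le\frac{E_1/(2\gamma)+2\|Z^\star\|\sqrt{E_1}}{\alpha K}.$$

*Proof.* Theorem 2.1(c) and Lemma 2.2 give, for $k\ge1$,
$$E_{k+1}+\alpha^2\|R^{k+1}\|^2+2\alpha\gamma\big(e(L^{k+1})+b(S^{k+1})\big)\le E_k. \tag{13}$$
This proves the first statement. It also shows that $\|R^k\|^2$, $e(L^k)$, and $b(S^k)$ are summable over $k\ge2$.

The sequences $\mathcal B(L^k)$, $S^k$, and $\mathcal A(L^k)=D-S^k-R^k$ are bounded, so $L^k$ is bounded. Every limit point of $(L^k,S^k)$ satisfies the linear constraint and has $e=b=0$. By (4), it solves the relaxation.

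It remains to show that there is only one limit point. Let $(L',S')$ be any solution of the relaxation and put $w'=(L',S',Z^\star)$. The threshold $\alpha'$ of this KKT triple is positive by (G), although it may be smaller than $\alpha$. Applying Theorem 2.1(c) and Lemma 2.2 to $w'$ gives
$$\|w^{k+1}-w'\|_\alpha^2\le\|w^k-w'\|_\alpha^2+\frac{2\alpha^2}{\alpha'}e(L^{k+1}).$$
The last term is summable, so $\|w^k-w'\|_\alpha^2$ converges.

Now let $(L',S')$ and $(L'',S'')$ be two limit points. When we subtract the two squared distances, the $Z$-terms cancel. Hence
$$\|\mathcal B(L^k-L')\|^2+\|S^k-S'\|^2-\|\mathcal B(L^k-L'')\|^2-\|S^k-S''\|^2 \tag{14}$$
converges. Along the two subsequences its limits are $-d$ and $d$, where
$$d=\|\mathcal B(L'-L'')\|^2+\|S'-S''\|^2.$$
Thus $d=0$. The linear constraint gives $\mathcal A(L'-L'')=0$ as well, so $L'=L''$. This proves the second statement.

Finally, the residual of the average is $(Z^{K+1}-Z^1)/(\alpha K)$, and $\|Z^k-Z^\star\|\le\sqrt{E_1}$. Convexity and (13) give $e(\bar L)+b(\bar S)\le E_1/(2\alpha\gamma K)$. The third statement follows from (4). ∎

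*Remark.* The truncation may be active in any number of iterations, so the iterates need not agree with those of the convex ADMM. The average $\bar L$ may have rank above $p$, but it is within $e(\bar L)/\delta=O(1/K)$ of a matrix of rank at most $p$ in nuclear norm.

### 2.2. An adaptive penalty

The threshold depends on the unknown solution. However, $\sigma_p(L^{k+1})$ is available at no cost, and it vanishes unless the rank bound is reached. We use it to lower the penalty.

**Algorithm 2.** Choose any $\alpha_0,\kappa>0$, and run Algorithm 1 with
$$\frac1{\alpha_{k+1}}=\frac1{\alpha_k}+\kappa\,\alpha_k\,\sigma_p(L^{k+1}). \tag{15}$$

**Theorem 2.4.** *Start Algorithm 2 anywhere.*

1. *If $\inf_k\alpha_k>0$, then $w^k$ converges to a KKT triple of the relaxation whose low-rank part has rank less than $p$. In particular, its primal part is a global minimizer of (3). This does not require (G).*
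2. *If some KKT triple has $\sigma_p(G^\star)<\mu$, then $\inf_k\alpha_k>0$.*

*Proof.* Let $\theta_k=\sigma_p(L^k)$ and $E_k=\|w^k-w^\star\|^2_{\alpha_k}$. The penalties are nonincreasing, so $E_{k+1}\le\|w^{k+1}-w^\star\|^2_{\alpha_k}$.

We prove the second statement first. Its hypothesis gives (G) and $\Delta_p>0$. Suppose that $\alpha_k\to0$. For large $k$ we have $\alpha_k\le\alpha^\star/2$, and Theorem 2.1 gives $\Gamma_{k+1}\ge\Delta_p\theta_{k+1}/2$. By (11),
$$E_{k+1}\le E_k-\Delta_p\,\alpha_k\theta_{k+1}.$$
Hence $\sum_k\alpha_k\theta_{k+1}<\infty$. Then (15) shows that $1/\alpha_k$ is bounded, which is a contradiction.

For the first statement, we follow the standard argument for varying penalties (compare [12]). Since $\inf_k\alpha_k>0$, (15) implies $\sum_k\theta_k<\infty$. For every KKT triple, Theorem 2.1(b) and (11) give
$$E_{k+1}+\|w^{k+1}-w^k\|_{\alpha_k}^2\le E_k+2\alpha_0^2\|L^\star\|_*\theta_{k+1}.$$
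Thus $E_k$ converges and $\|w^{k+1}-w^k\|_{\alpha_k}\to0$. As before, $R^k\to0$ and $w^k$ is bounded.

By (12), $G^k-\mathcal A^*(Z^k)\to0$. By Theorem 2.1(a), the distance from $G^k$ to $\mu\partial\|L^k\|_*$ tends to zero. Subdifferentials have closed graphs, so every limit point $w'$ is a KKT triple.

Taking $w^\star=w'$, we find that $E_k\to0$. Together with $R^k\to0$, this gives $w^k\to w'$. The limit has rank less than $p$ because $\theta_k\to0$. ∎

### 2.3. An accelerated algorithm

Suppose that $h$ has a $1$-Lipschitz gradient, as the Huber function does. For convex problems, a dual step of order $1/k$ is a known way to accelerate primal-dual methods [3]. Here it also brings the penalty below $\alpha^\star$ automatically.

**Algorithm 3.** Run Algorithm 1 with $\alpha_k=3/(k+1)$.

Let $\Phi(L)=\mu\|L\|_*+h(D-\mathcal A(L))$, $t_k=1/\alpha_k$, and
$$H_k=\|\mathcal B(L^k-L^\star)\|^2+\|S^k-S^\star\|^2+t_k^2\|Z^k-Z^\star\|^2.$$

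**Theorem 2.5.** *Assume (G) and that $\nabla h$ is $1$-Lipschitz. From every starting point, the iterates $(L^k,S^k)$ of Algorithm 3 converge to a global minimizer of (3). Moreover, let $k_0=\max(1,\lceil6/\alpha^\star\rceil)$ and $K\ge k_0$. The average $\bar L$ of $L^{K+1},\dots,L^{2K}$ satisfies*
$$\Phi(\bar L)-\Phi(L^\star)\le\frac{12\big(\sqrt{H_1}+4k_0\|L^\star\|\big)^2}{K^2}.$$

*Proof.* Since $h$ is convex with a $1$-Lipschitz gradient, for $k\ge1$ we have
$$\Lambda_k-b(S^k)=h(S^\star)-h(S^k)-\langle Z^k,S^\star-S^k\rangle\ge\tfrac12\|Z^k-Z^\star\|^2.$$
Multiply (11) by $t_k^2$ and use $t_{k+1}^2\le t_k^2+t_k$. This gives
$$H_{k+1}+\|R^{k+1}\|^2+2t_k\big(\Gamma_{k+1}+b(S^{k+1})\big)\le H_k. \tag{16}$$
For $k\ge k_0$ we have $\alpha_k\le\alpha^\star/2$, so Theorem 2.1(c) yields
$$H_{k+1}+\|R^{k+1}\|^2+t_k\big(e(L^{k+1})+2b(S^{k+1})\big)\le H_k. \tag{17}$$

As in Theorem 2.3, the iterates are bounded and their limit points are solutions. Inequality (17) holds eventually for every solution paired with $Z^\star$, so each corresponding sequence $H_k$ converges. Therefore (14) converges, and the limit point is unique.

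Next we bound $H:=H_{k_0}$. Let $N=\|L^\star\|$ and $y=(H_{k+1}+\|R^{k+1}\|^2)^{1/2}$. Then $\|L^{k+1}-L^\star\|\le\sqrt2\,y$. Since $r\le p$, Theorem 2.1(b) gives
$$-t_k\Gamma_{k+1}\le\sigma_p(L^{k+1})\sqrt p\,N\le N\|L^{k+1}\|\le N(N+\sqrt2\,y).$$
By (16), $(y-\sqrt2N)^2\le H_k+4N^2$. Hence $\sqrt{H_{k+1}}\le\sqrt{H_k}+4N$, and $\sqrt H\le\sqrt{H_1}+4k_0N$.

Let $\bar S$ and $\bar R$ be the averages over the same indices as $\bar L$. Summing (17) gives $e(\bar L)+2b(\bar S)\le3H/K^2$. With $z^k=Z^k-Z^\star$, summation by parts gives
$$K\bar R=\sum_{k=K}^{2K-1}t_k(z^{k+1}-z^k)=t_{2K-1}z^{2K}-t_Kz^K-\frac13\sum_{k=K+1}^{2K-1}z^k.$$
Since $\|z^k\|\le\sqrt H/t_k$ for $k\ge k_0$, we get $\|\bar R\|\le3\sqrt H/K$.

The function $b$ is nonnegative with a $1$-Lipschitz gradient, so $\frac12\|\nabla b\|^2\le b$. It follows that $b(\bar S+\bar R)\le2b(\bar S)+\|\bar R\|^2$. By (4),
$$\Phi(\bar L)-\Phi(L^\star)=e(\bar L)+b(\bar S+\bar R)\le12H/K^2.\qquad∎$$

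## 3. Examples and sharpness

In this section, we show when (G) holds and why the threshold cannot be raised.

### 3.1. Generic data

Let $r(D)$ be the largest rank of a solution of the relaxation. We use the following theorem of Drusvyatskiy and Lewis [7]. If $\varphi$ is a proper convex function on a Euclidean space, then for almost every $D$, any minimizer $Z$ of $\varphi-\langle D,\cdot\rangle$ satisfies $D\in\operatorname{ri}\partial\varphi(Z)$. Here $\operatorname{ri}$ denotes the relative interior.

**Proposition 3.1.** *Let $h$ be bounded below. For almost every $D$ that admits a KKT triple, (G) holds if and only if $p\ge r(D)$.*

*Proof.* Let $\mathbb B=\{G:\|G\|_2\le\mu\}$, with normal cone $N_{\mathbb B}$ and indicator function $\iota_{\mathbb B}$. Put $\varphi=h^*+\iota_{\mathbb B}\circ\mathcal A^*$, where $h^*$ is the convex conjugate. Since $0\in\operatorname{dom}h^*$ and $0\in\operatorname{int}\mathbb B$, the sum and chain rules [19, Theorems 23.8 and 23.9] give
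$$\partial\varphi(Z)=\partial h^*(Z)+\mathcal A\big(N_{\mathbb B}(\mathcal A^*(Z))\big).$$
The KKT conditions imply $D\in\partial\varphi(Z^\star)$. For almost every $D$, we therefore have $D\in\operatorname{ri}\partial\varphi(Z^\star)$.

Relative interiors commute with sums and linear images [19, Section 6]. Hence $D=S+\mathcal A(L)$ with $S\in\partial h^*(Z^\star)$ and $L\in\operatorname{ri}N_{\mathbb B}(G^\star)$. This pair solves the relaxation.

Let $U_1,V_1$ contain the singular vectors of $G^\star$ for the singular value $\mu$. Then
$$N_{\mathbb B}(G^\star)=\{U_1XV_1^\top:X\succeq0\}.$$
The low-rank part of every solution lies in this cone, and $L$ lies in its relative interior. Thus $r(D)$ equals the multiplicity of $\mu$ as a singular value of $G^\star$. ∎

For almost all data, Theorems 2.3 and 2.5 therefore apply whenever $p\ge r(D)$, and Theorem 2.4 applies whenever $p>r(D)$.

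### 3.2. Randomly corrupted data

Exact low-rank plus sparse data can lie in the exceptional set of Proposition 3.1, so we check (G) directly for the model of [2].

Let $D=L_0+S_0\in\mathbb R^{n\times n}$, where $L_0=U\Sigma V^\top$ has rank $r$. Assume that the rows of $U$ and $V$ have squared norms at most $\nu r/n$, and that the entries of $UV^\top$ are at most $\sqrt{\nu r}/n$ in magnitude. Each entry belongs to the support $\Omega$ of $S_0$ independently with probability $\rho$. The signs of $S_0$ are independent and symmetric, and its magnitudes are arbitrary.

Let $T=\{UX^\top+YV^\top\}$ and $\lambda=n^{-1/2}$, and let $\mathcal P$ denote orthogonal projections. We use the following result of [2, Sections 2 and 3]. Suppose that $\rho$ is a sufficiently small constant and $r\le cn/(\nu\log^2n)$ for a small constant $c$. Then, with probability $1-O(n^{-10})$, we have $\|\mathcal P_\Omega\mathcal P_T\|\le1/2$, and there is $W\in T^\perp$ with
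$$\|W\|_2\le\tfrac12,\qquad\|\mathcal P_\Omega(UV^\top+W-\lambda\operatorname{sign}S_0)\|\le\tfrac\lambda4,\qquad\max_{(i,j)\notin\Omega}|(UV^\top+W)_{ij}|\le\tfrac\lambda2.$$

**Corollary 3.2.** *Let $\mathcal A=\mathcal I$, $h=\|\cdot\|_1$, and $\mu=\sqrt n$. On this event, Algorithm 1 converges to $(L_0,S_0)$ from every starting point, for every $p\ge r$ and every constant penalty $\alpha<\sqrt n/(4\|L_0\|_2)$. Algorithm 2 does so for every $p>r$ and all $\alpha_0,\kappa>0$.*

*Proof.* On matrices supported on $\Omega$, the operator $\mathcal Q=\mathcal P_\Omega\mathcal P_{T^\perp}\mathcal P_\Omega$ satisfies $\mathcal Q\succeq\frac34\mathcal I$. Put
$$X=\mathcal P_\Omega(\lambda\operatorname{sign}S_0-UV^\top-W),\qquad W'=\mathcal P_{T^\perp}\mathcal Q^{-1}X.$$
Then $\mathcal P_\Omega W'=X$ and $\|W'\|^2=\langle X,\mathcal Q^{-1}X\rangle\le\lambda^2/12$.

The matrix $Z^\star=\mu(UV^\top+W+W')$ equals $\operatorname{sign}S_0$ on $\Omega$, and its other entries are at most $5/6$ in magnitude. Also, $\|W+W'\|_2\le\frac12+\frac\lambda3\le\frac34$. Thus $(L_0,S_0,Z^\star)$ is a KKT triple with $\sigma_{r+1}(Z^\star)\le3\mu/4$.

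By (4), every solution has $L\in T$ and $S$ supported on $\Omega$. Since $\|\mathcal P_\Omega\mathcal P_T\|<1$, the solution is unique. Theorems 2.3 and 2.4 now apply. ∎

The truncated ADMM therefore tolerates a constant fraction of corruptions at nearly linear rank, with no restriction on the condition number of $L_0$.

### 3.3. Sharpness of the threshold

**Theorem 3.3.** *Let $G^\star\in\mu\partial\|L^\star\|_*$, where $1\le r\le p$ and $p+r\le q$. Let $\alpha>\alpha^\star$. There are data $D$ and a strongly convex quadratic $h$ such that, with $\mathcal A=\mathcal I$:*

1. *$L^\star$ is the unique optimal low-rank part in both (3) and its relaxation, and $G^\star$ is its multiplier;*
2. *Algorithm 1 with penalty $\alpha$ has a fixed point whose primal part is a strict local minimizer of (3) and is not global.*

*Proof.* Use (10), let $j$ attain the minimum in (5), and choose $\beta\in(\alpha^\star,\alpha)$. Put
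$$L=\sum_{i=j+1}^{j+p}a_ib_i^\top,\qquad G=\mu L+(\mu+\beta)\sum_{i=1}^ja_ib_i^\top.$$
Since $\beta<\alpha$, we have $\operatorname{prox}_{\mu/\alpha}(L+G/\alpha)=L$, with no tie at position $p$. For $N=L^\star-L$ and $Y=G-G^\star$,
$$\langle Y,N\rangle=\beta(x_1+\dots+x_j)-\Delta_{p+j}>0.$$
Take $D=L^\star$ and, for $c>0$,
$$h(S)=\langle G^\star,S\rangle+\frac{\langle Y,S\rangle^2}{2\langle Y,N\rangle}+\frac c2\|\mathcal P_{N^\perp}S\|^2.$$
This function is strongly convex, with $\nabla h(0)=G^\star$ and $\nabla h(N)=G$. Therefore $(L^\star,0,G^\star)$ is the unique KKT triple, and $(L,N,G)$ is a fixed point of Algorithm 1.

For $\operatorname{rank}(L')\le p$, the minimizing property of (6) gives
$$\mu\|L'\|_*-\mu\|L\|_*-\langle G,L'-L\rangle\ge-\tfrac\alpha2\|L'-L\|^2.$$
Expanding $h$ around $N$, we obtain
$$\Phi(L')-\Phi(L)\ge\tfrac c2\|\mathcal P_{N^\perp}(L'-L)\|^2-\tfrac\alpha2\|L'-L\|^2.$$

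Every tangent vector $X$ of the rank-$p$ manifold at $L$ has $a_1^\top Xb_1=0$, whereas $a_1^\top Nb_1=x_1>0$. Hence there is $\eta>0$, independent of $c$, such that $\|\mathcal P_{N^\perp}(L'-L)\|\ge\eta\|L'-L\|$ for all $L'$ of rank at most $p$ near $L$. Any $c>\alpha/\eta^2$ makes $L$ a strict local minimizer. ∎

The theorem includes the case $\alpha^\star=0$. Thus (G) cannot be dropped, even when the solution is unique and has rank at most $p$. The next example attains the threshold for the $\ell_1$ model itself.

**Example 3.4.** Let $\mathbf J$ be the $7\times7$ matrix of ones, and let $C$ be the circulant matrix with first row $(1,-1,-1,1,-1,1,1)$. Its row and column sums are $1$, and $CC^\top=8I-\mathbf J$. Consider (1) with $\mu=5$ and the rank bound $p=1$. Put
$$D=\begin{bmatrix}\mathbf J&2C\\2C^\top&\mathbf J\end{bmatrix},\qquad Z(z)=\begin{bmatrix}z\mathbf J&C\\C^\top&z\mathbf J\end{bmatrix},\qquad u=\begin{bmatrix}\mathbf 1\\\mathbf 1\end{bmatrix},\qquad v=\begin{bmatrix}\mathbf 1\\-\mathbf 1\end{bmatrix}.$$
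The eigenvalues of $Z(z)$ are $7z+1$ on $u$, $7z-1$ on $v$, and $\pm\sqrt8$ on their orthogonal complement. For $|z|\le1$, $Z(z)$ is a subgradient of $\|\cdot\|_1$ at both $D-uu^\top$ and $D-vv^\top$.

The matrix $L^\star=uu^\top$ is optimal, with multiplier $Z(4/7)$ and objective value $252$. The two leading singular values of this multiplier are $5$ and $3$, so $\alpha^\star=2/14=1/7$. The ADMM of [20] therefore converges globally for every $\alpha<1/7$.

For $\alpha>1/7$, the leading singular value of $vv^\top+Z(6/7)/\alpha$ is $14+5/\alpha$, with singular vector $v$. Hence $(vv^\top,D-vv^\top,Z(6/7))$ is a fixed point. Its objective value is $280$.

This fixed point is a strict local minimizer. Indeed, let $\psi(L)=5\|L\|_*-\langle Z(6/7),L\rangle$, and let $\mathcal P$ keep the two diagonal blocks. Then
$$\Phi(L)-\Phi(vv^\top)\ge\psi(L)+\tfrac17\|\mathcal P(L-vv^\top)\|_1.$$
On the rank-one manifold, $\psi$ is smooth and vanishes to first order at $vv^\top$. The second term grows linearly in every tangent direction outside $\ker\mathcal P$. The tangent directions in $\ker\mathcal P$ form a line, which is tangent at $s=1$ to the curve
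$$L(s)=\begin{bmatrix}\mathbf J&-s\mathbf J\\-s^{-1}\mathbf J&\mathbf J\end{bmatrix}.$$
Along this curve, $\psi=42(s+s^{-1}-2)$, which has a positive second derivative. This proves the claim.

The same data also trap the forward-backward iteration for (2). Take $\lambda=1/2$ and $\mu=5/2$. The clipped residuals at $\frac57uu^\top$ and $\frac47vv^\top$ are $\frac12Z(4/7)$ and $\frac12Z(6/7)$. Thus the first matrix is optimal and satisfies (G), while the second is a nonoptimal fixed point for every stepsize below $8$. Algorithm 3 converges to the optimum from any starting point.

## 4. Concluding remarks

We showed that a small penalty lets the rank-truncated ADMM reach a global solution even when spurious local minimizers are present. The rank constraint enters the analysis only through Theorem 2.1, which allows the following extensions.

### 4.1. Semidefinite programs

Consider symmetric $n\times n$ matrices and the problem
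$$\min_{L,S}\ \langle C,L\rangle+h(S),\quad\text{subject to }\mathcal A(L)+S=D,\ \ L\succeq0.$$
Replace $\mu\|L\|_*$ by $g(L)=\langle C,L\rangle+\iota_{\{L\succeq0\}}$. In Algorithm 1, let $L^{k+1}$ keep the positive parts of the $p$ largest eigenvalues of $M^k-C/\alpha_k$.

For a KKT triple, the dual slack $Q^\star=C-\mathcal A^*(Z^\star)$ is positive semidefinite, and $Q^\star L^\star=0$. Let $\delta_1\le\dots\le\delta_n$ be its eigenvalues. Use $\delta_i$ in place of $\mu-\sigma_i(G^\star)$ throughout, and restrict (5) to $p+j\le n$.

**Theorem 4.1.** *With these replacements, Theorems 2.1 and 2.3–2.5 remain valid. In particular, the rank-$p$ iterates converge to a solution from every starting point if $0<\alpha<\delta_{p+1}/\|L^\star\|_2$.*

*Proof.* Write $M-C/\alpha=\sum_i\lambda_iu_iu_i^\top$ with nonincreasing $\lambda_i$, and let $P=\sum_{i\le p}u_iu_i^\top$. Theorem 2.1(a) holds with
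$$G_0=C+\alpha\sum_i\min(\lambda_i,0)u_iu_i^\top\in\partial g(L),\qquad\theta W=\sum_{i>p}(\lambda_i)_+u_iu_i^\top.$$
We have $0\preceq W\preceq I-P$ and $L\succeq\theta P$. Therefore
$$e(L)=\langle Q^\star,L\rangle\ge\theta\langle Q^\star,P\rangle\ge\theta\Delta_p$$
and
$$\langle G-G^\star,L-L^\star\rangle\ge e(L)-\alpha\theta\langle I-P,L^\star\rangle.$$
This proves (b).

For (c), we need $\alpha^\star\langle I-P,L^\star\rangle\le\langle Q^\star,P\rangle$. Take a common eigenbasis $(a_i)$ of $Q^\star$ and $L^\star$, ordered so that $L^\star$ has eigenvalues $x_1\ge\dots\ge x_r>0$ and $\delta_1=\dots=\delta_r=0$. Both sides are affine in the numbers $a_i^\top Pa_i\in[0,1]$, whose sum is $p$. So it suffices to check indicator vectors of sets $J$ with $|J|=p$. With $J'=\{1,\dots,r\}\setminus J$ and $j=|J'|$, we have
$$\sum_{i\in J}\delta_i=\sum_{i\in J\cup J'}\delta_i\ge\Delta_{p+j}\ge\alpha^\star\sum_{i\in J'}x_i.$$
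The other proofs use only Theorem 2.1, identity (4), and the closedness and convexity of $g$. ∎

When $h$ is the indicator of $\{0\}$, this is the truncated primal-dual iteration of [21] with unequal primal and dual steps and a fixed rank. For $d$ constraints, its iterates occupy $O(np+d)$ numbers. Under strict complementarity, $p=\operatorname{rank}(L^\star)$ suffices. In contrast, the Burer–Monteiro factorization can have spurious second-order critical points for $p$ of order $\sqrt d$, even when the solution has rank one and is strictly complementary [5, 22].

### 4.2. Inexact singular value decompositions

In [20], the operator (6) is computed iteratively by a Gauss–Newton method. Suppose that $\alpha<\alpha^\star$ is fixed and that $L^{k+1}$ is within $\varepsilon_k$ of an exact value, where $\sum_k\varepsilon_k<\infty$.

Let $\tilde w^{k+1}$ be the corresponding exact step from $w^k$. The proximal map of $h/\alpha$ and its complement are nonexpansive, so $\|w^{k+1}-\tilde w^{k+1}\|_\alpha\le2\alpha\varepsilon_k$. Lemma 2.2 applies to the exact step, because its proof only uses $Z^k\in\partial h(S^k)$. Hence
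$$\sqrt{E_{k+1}}\le\sqrt{E_k}+2\alpha\varepsilon_k.$$
The iterates remain bounded, and the distance inequalities in the proof of Theorem 2.3 acquire only summable errors. Its second statement therefore still holds.

### 4.3. Limitations

The rates proved here concern averaged iterates and deteriorate as $\alpha^\star$ decreases. We prove no linear rate and report no numerical experiments. When the convex solutions have rank above $p$, our results say nothing about the global minimizers of (3).
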